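# Sharp Tradeoffs Between Base, Head Dimension, and Context Length in Rotary Position Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotary position embedding (RoPE) with base $b$ and head dimension $d$ ranks a similar key above an unrelated one, on average, at the distances where a sum of $d/2$ cosines is positive. Men et al. (2024) introduced the least base $b_*$ that keeps this sum nonnegative up to a context length $L$. Its growth has been studied by numerical search and by a continuum heuristic that predicts $b_*\asymp L$. We show that the growth is faster than quadratic for every fixed even $d\ge6$. If $d\equiv2\pmod4$, then $b_*\sim(2L/\pi)^{2d/(d-2)}$. If $4\mid d$, the lower limit of $\log b_*/\log L$ is $2d/(d-4/\mu)$, where $\mu$ is the irrationality exponent of $\pi$, and the limit exists if and only if $\mu=2$. Uniformly in $d$, we prove $\log b_*/\log L=2-\Theta(L^{-8/d})+O(1/d)$, so the quadratic law persists exactly while $d=o(\log L)$. For larger heads we obtain bounds that do not match. Explicit algebraic bases attain $L^{5/4+o(1)}$ when $d/\log L\to\infty$, and a base of order $L$ requires $d\gtrsim(\log L)^3/(\log\log L)^2$.

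## 1 Introduction

Many language models encode position by rotating queries and keys (Su et al., 2024). A head of even dimension $d$ is split into $d/2$ planes. At relative distance $m$, the $i$th plane is turned through the angle $m\theta_i$, where $\theta_i=b^{-2i/d}$. Raising the base $b$ is a standard way to extend the context window (Xiong et al., 2024). How fast must the base grow as the window gets longer?

Men et al. (2024) gave this question a precise form. Let $R_m$ be the rotation at distance $m$. Let a query $\mathbf q$ and a key $\mathbf k$ be independent, with i.i.d. entries drawn from a common law of variance $\sigma^2$. Let $\mathbf k'$ equal $\mathbf q$ plus independent centered noise. Then
$$
\mathbb E[\mathbf q^\top R_m\mathbf k']-\mathbb E[\mathbf q^\top R_m\mathbf k]=2\sigma^2B_b(m),
\qquad
B_b(m):=\sum_{i=0}^{d/2-1}\cos(m\theta_i).
\tag{1.1}
$$
Wherever $B_b(m)<0$, the unrelated key has the higher expected score. Call $b>1$ *$L$-admissible* if $B_b(m)\ge0$ for $m=0,\dots,L$, and put
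$$
b_*(d,L)=\inf\{b>1: b\text{ is }L\text{-admissible}\},
\qquad
\gamma(d,L)=\frac{\log b_*(d,L)}{\log L}.
\tag{1.2}
$$
Men et al. proposed $b_*$ as a lower bound for the base of a long-context model and supported the proposal with experiments. They estimated it numerically and left its growth undetermined.

The available evidence is conflicting. Replacing the sum in (1.1) by an integral suggests $b_*\approx1.62L$ (Su, 2024). In the numerical search at $d=128$, however, the ratio of base to context length rises from about $4$ at one thousand tokens to about $500$ at one million.

The integral treats the fast planes as if they cancel. They do at a typical distance, but admissibility concerns every distance, and a single integer $m$ has enough digits to set many phases at once. Arithmetic relations among the frequencies can in turn obstruct this alignment. The value of $b_*$ is decided by the competition between these two effects.

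### 1.1 Main contributions

We determine the growth of $b_*$ at fixed head dimension, and the range of dimensions over which this behavior persists. Theorems 2.1 and 2.2 give
$$
\begin{cases}
b_*(d,L)\sim(2L/\pi)^{2d/(d-2)},& d\equiv2\pmod4,\\[1mm]
\displaystyle\liminf_{L\to\infty}\gamma(d,L)=\frac{2d}{d-4/\mu},& d\equiv0\pmod4,
\end{cases}
$$
where $\mu$ is the irrationality exponent of $\pi$. Theorem 2.3 gives the joint law
$$
\gamma(d,L)=2-\Theta\big(L^{-8/d}\big)+O(1/d).
$$

Two further results concern heads whose dimension is at least proportional to $\log L$.

- **Explicit bases.** Rational powers of the plastic number attain the exponent $5/4+o(1)$ when $d/\log L\to\infty$ (Theorem 2.4).
- **Superlinear growth.** The exponent stays bounded away from one when $d=O(\log L)$, and $b_*=O(L)$ forces $d$ to be nearly cubic in $\log L$ (Theorem 2.5).

### 1.2 Related work and comparison

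Table 1 lists the results on (1.2). To our knowledge, no superlinear lower bound for $b_*$ had been proved.

**Table 1.** Results on the least admissible base.

| Reference | Range | Result | Status |
|---|---|---|---|
| Men et al. (2024) | $d=128$, $L$ up to about $10^6$ | table of values | numerical |
| Su (2024) | continuum limit | $b_*\approx1.62L$ | heuristic |
| Theorems 2.1, 2.2 | fixed $d$ | exponents as above | proved |
| Theorem 2.3 | all even $d\ge6$ | $\gamma=2-\Theta(L^{-8/d})+O(1/d)$ | proved |
| Theorem 2.4 | $d/\log L\to\infty$ | $\gamma\le5/4+o(1)$ | proved |
| Theorem 2.5 | $\log L\lesssim d\le(\log L)^{3-\varepsilon}$ | $b_*/L\to\infty$ | proved |

**Theory of rotary embeddings.** Liu (2026) derives conditions on the base from the slowest plane, under different criteria. Barbero et al. (2025) show that a single rotating plane cannot maintain a content preference over arbitrarily long contexts. Tian et al. (2026) read RoPE as a radix expansion of the position. Li and Sha (2026) use the closure of the phase orbit to study regular languages. Problem (1.2) requires quantitative control of all phases together on a finite range.

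**Aligning geometric phases.** Fixing lacunary phases one at a time is classical in connection with the theorem of Sidon (1927). Li, Shen, Yang, and Zhang (2026, Lemma B.1) use an integer-ratio phase code to store a table in one network weight. Proposition 3.1 is a version of that code for real ratios, with a separate treatment of the frequency $\theta_0=1$.

**Obstructing alignment.** Proposition 3.2 is a mean-square form of the argument of Erdős (1940) and Kahane (1971). Theorem 2.4 uses the difference-set identity familiar from the cosine problem of Chowla (1965), applied to an exceptional sequence in the sense of Lenstra (1977). Theorem 2.5 uses the determinant method of Bombieri and Pila (1989). The forms we need are proved below.

## 2 Setting and main results

Throughout, $d\ge6$ is even, $L\ge2$ is an integer, and
$$
n=d/2,\qquad \ell=\log L,\qquad h=\frac{\log b}{n},\qquad r=e^h,\qquad\theta_i=r^{-i}.
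$$
We write $\|u\|$ for the distance from $u$ to $2\pi\mathbb Z$, so that
$$
2\|u\|^2/\pi^2\le1-\cos u\le\|u\|^2/2.
\tag{2.1}
$$
Positive constants $c,C$ may change from line to line, and $\log^+=\max\{\log,0\}$.

### 2.1 Fixed head dimension

The answer depends on the parity of the number of planes.

**Theorem 2.1 (Odd number of planes).** *If $d\equiv2\pmod4$, then, as $L\to\infty$,*
$$
b_*(d,L)=(1+o(1))\,(2L/\pi)^{2d/(d-2)}.
$$

With an even number of planes, the fast half can cancel the slow half to first order. The sign of $B_b$ then depends on how well integers approximate multiples of $\pi$. Let $\mu$ be the supremum of the numbers $u$ for which $|\pi-p/q|<q^{-u}$ has infinitely many rational solutions. It is known that $2\le\mu<7.11$ (Zeilberger and Zudilin, 2020).

**Theorem 2.2 (Even number of planes).** *Let $4\mid d$ and $\nu=\max\{1/2,\,1-1/(\mu-1)\}$. Then*
$$
\liminf_{L\to\infty}\gamma(d,L)=\frac{2d}{d-4/\mu},
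\qquad
\frac{2d}{d-2}\le\limsup_{L\to\infty}\gamma(d,L)\le\frac{2d}{d-4\nu}.
$$
*In particular, $\gamma(d,L)$ converges if and only if $\mu=2$, and its limit is then $2d/(d-2)$.*

For $d=128$, every limit point of $\gamma$ therefore lies in $[2.008,2.054]$. The two theorems are proved in Sections 3.2 and 3.3.

### 2.2 Growing head dimension

The next result allows $d$ and $L$ to vary independently.

**Theorem 2.3 (Joint dimension–length law).** *There are absolute constants $c,C,L_0>0$ such that, for all even $d\ge6$ and all $L\ge L_0$,*
$$
2-CL^{-8/d}-\frac Cd\le\gamma(d,L)\le2-cL^{-8/d}+\frac Cd.
$$

Thus, when $d$ and $L$ both tend to infinity, $\gamma\to2$ if and only if $d=o(\log L)$. The proof is in Section 3.4. Present models have $d$ larger than $\log L$, so they are not yet in the quadratic range. The last two theorems address dimensions of that size.

**Theorem 2.4 (Explicit algebraic bases).** *Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$. If positive integers $s,J$ satisfy $s(5J/4+6.3)\le d/2$, then $b=\rho^{d/(2s)}$ is $L$-admissible for every $L\le\rho^{J+2}$. Consequently, for large $L$ and $d\ge10\log L$,*
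$$
\gamma(d,L)\le\frac54+C\Big(\frac{\log L}{d}+\frac1{\log L}\Big),
$$
*where $C$ is absolute.*

For $d=128$, take $s=1$ and $J=46$. The base $\rho^{64}\approx6.54\times10^7$ is then admissible up to $L=7.2\times10^5$. For comparison, Men et al. report $6.4\times10^7$ at 512k tokens and $5.1\times10^8$ at 1M tokens.

**Theorem 2.5 (Superlinear lower bound).** *For every $\kappa>0$ there are $c,C,L_0>0$ such that, if $L\ge L_0$ and $d\ge\kappa\log L$, then*
$$
\log^+\frac{b_*(d,L)}{L}\ge\frac{c\,(\log L)^{3/2}}{\sqrt d\,\log(2+d/\log L)}-C.
$$

Together with Theorems 2.1–2.3, this shows that $\gamma\to1$ is possible only if $d/\log L\to\infty$. It also shows that $b_*=O(L)$ requires $d\gtrsim(\log L)^3/(\log\log L)^2$. Theorems 2.4 and 2.5 are proved in Section 4.

## 3 Proofs of Theorems 2.1–2.3

For the lower bounds, we construct a distance at which every fast plane has turned through nearly an odd multiple of $\pi$. For the upper bounds, we choose the base so that no such distance in the window is accurate enough to make $B_b$ negative.

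### 3.1 Elementary bounds and a phase code

**Lemma 3.1 (Elementary bounds).** *Every $L$-admissible base satisfies $b\ge\sqrt L/\pi$. Moreover, for every $b>1$ and $m\ge1$,*
$$
B_b(m)\ge n-\frac{2\log m+1/4}{h}-\frac52+\sum_{i<n:\ m\theta_i>1}(1+\cos m\theta_i).
\tag{3.1}
$$

*Proof.* If $b$ is admissible, the formula for the Fejér kernel gives
$$
n=B_b(0)\le\sum_{|m|\le L}\Big(1-\frac{|m|}{L+1}\Big)B_b(m)\le\sum_{i<n}\frac{\pi^2}{L\theta_i^2}\le\frac{n\pi^2b^2}{L}.
$$
For (3.1), let $k=\lceil(\log m)/h\rceil$, so that $m\theta_i>1$ exactly when $i<k$. If $k>n$, the claim follows from $B_b(m)=-n+\sum_{i<n}(1+\cos m\theta_i)$. Otherwise we use the identity
$$
B_b(m)=n-2k+\sum_{i<k}(1+\cos m\theta_i)-\sum_{k\le i<n}(1-\cos m\theta_i),
\tag{3.2}
$$
which holds for every $0\le k\le n$. Its last sum is at most $\frac12\sum_{j\ge0}r^{-2j}\le\frac12+\frac1{4h}$. ∎

Let $\Delta(W)=\max_\phi\min_{0\le l<W}\|l-\phi\|$, where $l$ ranges over integers. Then $\Delta(1)=\pi$, and $\Delta(W)\to0$ because $\pi$ is irrational.

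**Proposition 3.1 (Phase code).** *Let $r\ge2$, let $k,W$ be positive integers, and let $t,\phi_0,\dots,\phi_{k-1}\in\mathbb R$. There is an integer $m$ with $|m-t|\le2\pi r^{k-1}+W$ such that*
$$
\|m-\phi_0\|\le\Delta(W),\qquad\|m\theta_i-\phi_i\|\le8W/r\quad(1\le i<k).
$$
*In particular, if every $\phi_i$ equals $\pi$, then*
$$
\sum_{i<k}(1+\cos m\theta_i)\le\tfrac12\Delta(W)^2+32kW^2r^{-2}.
\tag{3.3}
$$

*Proof.* For $i=k-1,\dots,1$ in turn, move $t$ by at most $\pi r^i$ so that $t\theta_i\equiv\phi_i\pmod{2\pi}$. The total displacement is at most $2\pi r^{k-1}$. The moves after step $i$ change the $i$th phase by at most $\pi/(r-1)\le2\pi/r$.

Among the first $W$ integers at or above the final position, choose $m$ with $\|m-\phi_0\|\le\Delta(W)$. This changes each phase with $i\ge1$ by at most $W/r$, and $2\pi+W\le8W$. Finally, (3.3) follows from (2.1). ∎

**Remark 3.1 (General scores).** The obstruction does not depend on the isotropic model (1.1). The score of any fixed query–key pair has the form $\sum_ia_i\cos(m\theta_i-\psi_i)$ with $a_i\ge0$. Suppose that it is nonnegative for $0\le m\le L$, and that $2\le k\le n$ and $15r^{k-1}\le L$. Proposition 3.1 with $t=L/2$, $W=\lceil\sqrt r\rceil$, and $\phi_i=\psi_i+\pi$ gives $(1-o(1))\sum_{i<k}a_i\le\sum_{i\ge k}a_i$ as $r\to\infty$. Asymptotically, at least half of the amplitude must lie in the slow planes.

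### 3.2 Proof of Theorem 2.1

Write $n=2k+1$ and fix a small $\varepsilon>0$. Choose $r$ with $(\pi/2-\varepsilon)r^k=L$. For $0\le m\le L$ we have $\cos m\theta_k\ge\sin\varepsilon$, and $m\theta_i\le2/r$ for $i>k$. Hence, for large $L$,
$$
B_b(m)\ge-k+\sin\varepsilon+k(1-2r^{-2})>0,
$$
so this base is admissible.

Conversely, Lemma 3.1 shows that admissible ratios $r$ tend to infinity with $L$. Apply (3.3) with $t=(\pi/2+\varepsilon)r^k$ and $W=\lceil\sqrt r\rceil$. As $r\to\infty$, the resulting integer satisfies $m=t+o(r^k)$ and
$$
B_b(m)\le-k+o(1)+\cos(\pi/2+\varepsilon+o(1))+k<0.
$$
Every admissible ratio therefore satisfies $L<(\pi/2+2\varepsilon)r^k$ once $L$ is large. Since $b=(r^k)^{n/k}$ and $n/k=2d/(d-2)$, letting $\varepsilon\to0$ completes the proof. ∎

### 3.3 Proof of Theorem 2.2

Write $n=2k$, so that $k=d/4\ge2$. Constants in this proof may depend on $d$. Let $p_j/q_j$ be the continued-fraction convergents of $1/(2\pi)$, and put $\zeta_j=|q_j-2\pi p_j|$. We use the standard facts
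$$
\frac{\pi}{q_{j+1}}<\zeta_j<\frac{2\pi}{q_{j+1}},
\qquad
\limsup_{j\to\infty}\frac{\log q_{j+1}}{\log q_j}=\mu-1.
\tag{3.4}
$$
Modulo $2\pi$, the integers $0\le l<q_j$ lie within $2\pi/q_j$ of the equally spaced points $2\pi lp_j/q_j$. Hence $\Delta(q_j)\le3\pi/q_j$.

**Step 1: a necessary condition.** We claim that, for large $L$, every admissible ratio $r$ and every $j$ satisfy
$$
L\le C_0r^k\delta_j,\qquad\delta_j:=\frac1{q_j}+\frac{q_j}{r}.
\tag{3.5}
$$
Fix $T>8$ with $2(T-8)^2/\pi^2>45+32k$, and let $C_0=T+8$. Suppose first that $C_0\delta_j\le\pi$. Proposition 3.1 with $W=q_j$ and $t=T\delta_jr^k$ gives an integer $m$ with
$$
(T-8)\delta_j\le m\theta_k\le C_0\delta_j,
\qquad
\sum_{i<k}(1+\cos m\theta_i)\le(45+32k)\delta_j^2.
$$
By (2.1), the term $1-\cos m\theta_k$ exceeds the last sum. Thus (3.2) gives $B_b(m)<0$, and $L<m\le C_0r^k\delta_j$.

One fixed index satisfies $C_0\delta_j\le\pi$ for all large $r$. The bound for that index gives $L\le\pi r^k$, which implies (3.5) whenever $C_0\delta_j>\pi$.

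**Step 2: a parity obstruction.** Let $a$ be a positive integer with $a+q_j$ odd, and suppose that $r=a/\zeta_j\ge2$. We claim that
$$
b=r^n\text{ is }L\text{-admissible for all }L\le r^k/(a+q_j).
\tag{3.6}
$$
For a suitable sign, $q_j\theta_0\pm a\theta_1=2\pi p_j$. Given an integer $m$, write $m\theta_i\equiv\pi+u_i\pmod{2\pi}$ with $|u_i|\le\pi$. Multiplying the relation by $m$ and using the parity of $a+q_j$ yields
$$
q_ju_0\pm au_1\equiv\pi\pmod{2\pi}.
$$
So $\max\{|u_0|,|u_1|\}\ge\pi/(a+q_j)$. Since $k\ge2$, the first sum in (3.2) is at least $2/(a+q_j)^2$. The second is at most $(m/r^k)^2$. This proves (3.6).

**Step 3: the lower limit.** Fix $\mu'>\mu$. For a large admissible $r$, let $j$ be maximal with $q_j\le r^{1-1/\mu'}$. Then $r^{1-1/\mu'}<q_{j+1}\le q_j^{\mu'-1}$, so $q_j\ge r^{1/\mu'}$. Now (3.5) gives $L\le2C_0r^{k-1/\mu'}$. Letting $\mu'\downarrow\mu$, we obtain $\liminf\gamma\ge2k/(k-1/\mu)$.

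For the reverse inequality, take $a=q_j+1$ along a subsequence that attains the upper limit in (3.4). Then $r\asymp q_jq_{j+1}=q_j^{\mu+o(1)}$. By (3.6), this ratio is admissible for a length $L=r^{k-1/\mu+o(1)}$. Hence
$$
\liminf\gamma=\frac{2k}{k-1/\mu}=\frac{2d}{d-4/\mu}.
$$

**Step 4: the upper limit.** Take $L=\lceil3C_0q_j^{2k-1}\rceil$ with $j$ large. By (3.5), no ratio $r\le q_j^2$ is admissible. Thus $\limsup\gamma\ge4k/(2k-1)=2d/(d-2)$.

Finally, for large $R$, let $j$ be maximal with $q_j^2\le R$ and $q_{j+1}\le R$. Either $q_{j+1}^2>R$ or $q_{j+2}>R$, so (3.4) gives $q_{j+1}\ge R^{1-\nu-o(1)}$. Choose an integer $a\in[R\zeta_j,R\zeta_j+2]$ with $a+q_j$ odd. Then $r=a/\zeta_j\in[R,2R]$ and $a+q_j\le R^{\nu+o(1)}$. By (3.6), this ratio is admissible up to length $R^{k-\nu-o(1)}$. As $R$ is arbitrary, $\limsup\gamma\le2k/(k-\nu)=2d/(d-4\nu)$.

If $\mu=2$, the three exponents coincide. If $\mu>2$, the lower limit is smaller than $2d/(d-2)$, so $\gamma$ does not converge. ∎

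### 3.4 Proof of Theorem 2.3

The phase code has error $O(1/r)$ in each plane after the first. The next proposition shows that, for most ratios, no choice of distance improves on this order in mean square.

**Proposition 3.2 (Exceptional ratios).** *Let $R\ge20$, and let $J\ge3$ be an integer. Outside a set of measure at most $R^{10}2^{-J}$, every $\lambda\in[R,2R]$ satisfies*
$$
\sum_{j=1}^J\operatorname{dist}(x\lambda^j,\mathbb Z)^2>10^{-6}JR^{-2}
\qquad\text{for all }x\in[1,2R].
\tag{3.7}
$$

Appendix A contains the proof. Put $y=\ell/n$, so that $L^{-8/d}=e^{-4y}$. All constants in this subsection are absolute.

**Step 1: the lower bound.** If $n\le10$ or $y\le7$, the bound holds for large $C$ because $\gamma\ge0$. Otherwise let $b=L^g$ be admissible. For large $L$, Lemma 3.1 gives $g\ge1/3$, so $r=e^{gy}>8$.

Let $k\le n$ be maximal with $8r^{k-1}\le L$. Apply (3.3) with $t=0$ and $W=1$. Then $|m|\le L$, and since $B_b$ is even,
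$$
0\le B_b(m)\le n+5-k(2-32r^{-2}).
$$
This excludes $k=n$, so $k>(\ell-\log8)/(gy)$. Substituting and using $\ell>7n$, we find
$$
\delta:=2-g\le32e^{-2gy}+12/n.
$$
If $\delta\le24/n$, we are done. Otherwise $\delta\le64e^{-2gy}\le64e^{-2y/3}$, so $\delta y\le C$. It follows that $\delta\le64e^{-4y+2\delta y}\le Ce^{-4y}$.

**Step 2: reduction of the upper bound.** By (3.1), the value $h=(2\ell+1/4)/(n-5/2)$ gives an admissible base. Hence $\gamma\le2+30/n+2/\ell$.

Let $A_0$ be a large constant. If $ne^{-4y}\le A_0$, then either $n\le A_0e^4$ or $\ell\ge n$. Both $e^{-4y}$ and $1/\ell$ are then $O(1/n)$, and the upper bound follows. We may therefore assume
$$
ne^{-4y}>A_0.
\tag{3.8}
$$

**Step 3: choice of the base.** Set $\varepsilon=10^{-10}e^{-4y}$ and $h_1=(2-2\varepsilon)y$. Let $s$ be the least positive integer with $R:=e^{sh_1}\ge20$, and put $J=\lfloor\ell/(4\log R)\rfloor$. Then $R\le20e^{2y}$ and
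$$
J+1>\frac{\ell}{12+8y}\ge\frac{\min\{\ell,n\}}{20}.
$$
For large $L_0$ and $A_0$, this gives $J\ge80(1+y)$. Here we use $L\ge L_0$ when $y\le1$, and (3.8) when $y>1$. Consequently $R^{10}2^{-J}<\varepsilon$.

Since $\frac12\log R\le sy\le\log R$, the interval $[R,Re^{s\varepsilon y}]$ lies in $[R,2R]$ and has length at least $\varepsilon$. It therefore contains a $\lambda$ that satisfies (3.7). Take
$$
h=s^{-1}\log\lambda\in[(2-2\varepsilon)y,\ (2-\varepsilon)y].
$$
Then $b=e^{nh}\le L^{2-\varepsilon}$, and it remains to prove that $b$ is admissible.

**Step 4: admissibility.** If $1\le m\le L^{3/4}$, then (3.1) and $h\ge1.8y$ give $B_b(m)\ge n/6-n/(7\ell)-5/2>0$.

Let $L^{3/4}<m\le L$ and $0\le i_0<s$. Since $\pi\lambda^{J+1}\le R^{3J}\le L^{3/4}$, we have $m\theta_{i_0}/\pi\ge\lambda^J$. Write $m\theta_{i_0}/\pi=x\lambda^l$ with $x\in[1,\lambda)$ and an integer $l\ge J$. For $1\le j\le J$, the index $i=i_0+s(l-j)$ satisfies $m\theta_i=\pi x\lambda^j>1$. In particular, $0\le i<\ell/h<n$.

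We have $1+\cos\pi z\ge2\operatorname{dist}(z,\mathbb Z)^2$ and $sJ\ge\ell/(8h_1)\ge n/16$. Summing (3.7) over the $s$ residue classes shows that the sum in (3.1) is at least
$$
2\cdot10^{-6}sJR^{-2}\ge3\varepsilon n.
$$
Also $2\ell/h\le n/(1-\varepsilon)\le n(1+2\varepsilon)$. Therefore
$$
B_b(m)\ge\varepsilon n-\frac1{4y}-\frac52.
$$
For $y\ge1$, this is positive by (3.8). For $y<1$, it is at least $cn-n/(4\ell)-5/2$, which is positive for large $L_0$ and $A_0$. ∎

## 4 Proofs of Theorems 2.4 and 2.5

When $r$ is close to one, the phases can no longer be set one at a time. For the upper bound, we choose $r$ so that the frequencies satisfy many short additive relations. For the lower bound, we show that such relations are too few, for any $r$, to prevent negative fluctuations of square-root size.

### 4.1 Proof of Theorem 2.4

The equation $\rho^3=\rho+1$ gives
$$
\rho^3-1=\rho,\qquad\rho^2-1=\rho^{-1},\qquad\rho-1=\rho^{-4}.
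$$
The ten positive differences of $\{0,1,\rho,\rho^2,\rho^3\}$ are therefore the powers $\rho^v$, where $v$ runs through the list
$$
E=(-4,-3,-2,-1,0,0,1,1,2,3).
$$
Fix $0\le t\le\rho^{J+2}$, and put $a_l=1-\cos(t\rho^{-l})\in[0,2]$ for $l\in\mathbb Z$. For every $j$,
$$
0\le\Big|1+\sum_{u=0}^3e^{\mathrm it\rho^{u-j}}\Big|^2=25-2\sum_{v\in E}a_{j-v}.
\tag{4.1}
$$
For each $v\in E$,
$$
\sum_{l\ge0}a_l\le2\max\{1-v,0\}+\sum_{j=1}^Ja_{j-v}+\sum_{j>J}a_{j-v}.
$$
By (2.1), the last sum is at most $t^2\rho^{2v-2J}/(2(\rho^2-1))\le\rho^{5+2v}/2$.

Now average over $v\in E$. The first term has mean $3.2$. The second has mean at most $5J/4$, by (4.1). The third has mean below $3.1$, since $\rho^5<4.08$ and $\sum_{v\in E}\rho^{2v}<15.18$. Thus
$$
\sum_{l\ge0}\big(1-\cos(t\rho^{-l})\big)\le\tfrac54J+6.3.
\tag{4.2}
$$

For $b=\rho^{n/s}$, the frequencies $\rho^{-i/s}$ split into $s$ progressions of ratio $\rho^{-1}$. Applying (4.2) to each gives $B_b(m)\ge n-s(5J/4+6.3)\ge0$ for $0\le m\le\rho^{J+2}$.

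For the last assertion, take $J=\lceil\ell/\log\rho\rceil$, $U=5J/4+6.3$, and $s=\lfloor n/U\rfloor$. For large $L$ we have $U\le5\ell\le n$, so $s\ge n/(2U)$. Hence
$$
\log b\le(1+1/s)\,U\log\rho\le(1+C\ell/d)\big(\tfrac54\ell+C\big).\qquad∎
$$

### 4.2 Proof of Theorem 2.5

We start from a long average of $B_b$ and pass to successively shorter averages. The following proposition, proved in Appendix B, lowers the value by a definite amount at each passage.

**Proposition 4.1 (Descent step).** *There are absolute constants $h_0\in(0,1)$ and $A,K_0>1$ with the following property. Put $N=\lfloor1/h\rfloor$ if $h\le h_0$ and $N=1$ otherwise, and let $K=K_0(1+1/h)^A$. Let $\tau$ be a positive integer and*
$$
V(j)=\operatorname{Re}\sum_{l<n}z_le^{\mathrm ij\theta_l},\qquad|z_l|\le1.
$$
*If $N$ consecutive indices $l$ satisfy $|z_l|\ge1/2$ and $\tau\theta_l\ge K^2$, then*
$$
\min_{0\le j<\tau}V(j)\le\frac1\tau\sum_{j=0}^{\tau-1}V(j)-\frac{\sqrt N}{12}.
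$$

Constants in the rest of this subsection may depend on $\kappa$. It suffices to prove the bound for each admissible $b$. If $b>L^2$, it holds for small $c$. By Lemma 3.1, we may thus assume $L^{1/3}\le b\le L^2$. Then
$$
h\asymp\ell/d,\qquad h\le4/\kappa,\qquad h\sqrt N\asymp\sqrt h.
$$

**Step 1: the averages.** Let $Q=\lceil4K^2e^{Nh}\rceil$ and $P=\lfloor\ell/(3\log Q)\rfloor$. Note that $\log Q\le C\log(2+1/h)$. Let $T_p$ be independent and uniform on $\{0,\dots,Q^p-1\}$, and define
$$
S_p=T_1+\dots+T_p\le2Q^p,\qquad V_p(t)=\mathbb E\,B_b(t+S_p),\qquad V_0=B_b.
$$
The mean of $V_P$ over the integers $0\le t<\lceil L/2\rceil$ is at most
$$
\sum_{l<n}\min\Big\{1,\frac{2\pi}{L\theta_l}\Big\}
\le\sum_{u\ge1}\min\Big\{1,\frac{2\pi b}{L}e^{-uh}\Big\}
\le\frac{3+\log^+(b/L)}{h}.
$$
Choose an integer $t_P\in[0,L/2]$ at which $V_P$ does not exceed this bound.

**Step 2: descent.** Suppose that $1\le p\le P$ and $t_p$ has been chosen. The function $j\mapsto V_{p-1}(t_p+j)$ has mean $V_p(t_p)$ over $0\le j<Q^p$. It has the form required in Proposition 4.1, with
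$$
|z_l|=\big|\mathbb Ee^{\mathrm iS_{p-1}\theta_l}\big|\ge1-2Q^{p-1}\theta_l.
$$
The interval $[K^2Q^{-p},\,Q^{1-p}/4]$ lies in $(1/b,1]$, and the ratio of its endpoints is at least $e^{Nh}$. It therefore contains $N$ consecutive frequencies. Proposition 4.1 with $\tau=Q^p$ gives an integer $t_{p-1}\in[t_p,t_p+Q^p)$ with
$$
V_{p-1}(t_{p-1})\le V_p(t_p)-\sqrt N/12.
$$

**Step 3: the resulting bound.** We have $0\le t_0\le L/2+2L^{1/3}\le L$, so $V_0(t_0)=B_b(t_0)\ge0$. Adding the $P$ inequalities gives
$$
3+\log^+(b/L)\ge\frac{Ph\sqrt N}{12}\ge\frac{c\,\ell\sqrt h}{\log(2+1/h)}-C.
$$
Since $h\asymp\ell/d$, the theorem follows. ∎

## 5 Conclusion

At every fixed even head dimension $d\ge6$, the least RoPE base that meets the criterion of Men et al. grows faster than $L^2$. For an odd number of planes, we found its asymptotic value, including the constant. For an even number, we found its lower exponent in terms of the irrationality exponent of $\pi$, and its upper exponent whenever $\mu\le3$. The quadratic law survives growth of the dimension exactly when $d=o(\log L)$.

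We have not determined the exponent when $d$ is much larger than $\log L$, where Theorems 2.4 and 2.5 leave a gap. We expect that $\gamma\to1$ whenever $L$ and $d/\log L$ both tend to infinity, but we do not prove this. The constants in Theorems 2.3 and 2.5 are not optimized, and only Theorem 2.4 gives useful numbers at present model sizes.

## Appendix A. Proof of Proposition 3.2

Suppose that (3.7) fails for some $x$. For $1\le j\le J$, write $x\lambda^j=a_j+\epsilon_j$, where $a_j$ is a nearest integer. By Cauchy–Schwarz, $\sum_j|\epsilon_j|\le10^{-3}J/R$. Also $\frac12x\lambda^j\le a_j\le\frac32x\lambda^j$, so $a_{j+1}/a_j\le6R$.

Put $w_j=a_{j+1}-\lambda a_j=\lambda\epsilon_j-\epsilon_{j+1}$. Then
$$
a_{j+2}-\frac{a_{j+1}^2}{a_j}=w_{j+1}-\frac{a_{j+1}}{a_j}\,w_j.
$$
The integers $u_j=a_{j+2}-\lfloor a_{j+1}^2/a_j\rfloor$, for $1\le j\le J-2$, therefore satisfy
$$
\sum_j|u_j|\le J+(12R^2+8R+1)\sum_j|\epsilon_j|\le JU,
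\qquad U:=1+0.015R.
$$
Since $\sum_{u\in\mathbb Z}e^{-|u|/U}\le1+2U$, the number of such integer vectors is at most
$$
e^J(1+2U)^J\le(R/2)^J,
$$
where we used $R\ge20$.

There are at most $72R^5$ choices for $(a_1,a_2)$. This pair and the vector $(u_j)$ determine the whole sequence $(a_j)$. The sequence in turn localizes $\lambda$, because
$$
\Big|\lambda-\frac{a_J}{a_{J-1}}\Big|=\frac{|w_{J-1}|}{a_{J-1}}\le3R^{2-J}.
$$
The exceptional ratios are thus covered by intervals of total length at most
$$
72R^5(R/2)^J\cdot6R^{2-J}\le R^{10}2^{-J}.\qquad∎
$$

## Appendix B. Proof of Proposition 4.1

We test $V$ against a nonnegative square. The main error arises when a difference of two frequencies is close to a third, so we first show that this is rare.

### B.1 Counting near-relations

**Lemma B.1 (Few near-relations).** *There is an absolute constant $A\ge21$ such that, for all sufficiently small $h$, at most $Ch^{-4/9}\log(1/h)$ integers $s\in[1,1/h]$ satisfy*
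$$
\operatorname{dist}\big(\log(1-e^{-sh}),\,h\mathbb Z\big)\le h^A.
\tag{B.1}
$$

*Proof.* For $0<\sigma\le1$, let $f_\sigma(x)=\log((1-e^{-\sigma x})/\sigma)$, and let $f_0(x)=\log x$. This family is jointly analytic for $\sigma\in[0,1]$ and $x>0$.

**Step 1: nondegeneracy.** If $F$ is a nonzero polynomial in two variables, then $g(x)=F(x,f_\sigma(x))$ is not identically zero. To see this, divide by a power of $x$ so that $F(0,\cdot)\ne0$. Since $f_\sigma(x)=\log x+O(1)$ as $x\downarrow0$, we have $g(x)=F(0,f_\sigma(x))+o(1)$, which does not tend to zero.

Now restrict to polynomials of degree at most three with unit coefficient vector. By analyticity and compactness, there are an integer $Z$ and a constant $c_0>0$ such that
$$
\max_{0\le j<Z}|g^{(j)}(x)|\ge c_0
\tag{B.2}
$$
for all such $F$, all $\sigma\in[0,1]$, and all $x\in[1/2,1]$. Set $A=\max\{21,Z\}$.

**Step 2: determinants.** Cover $[h,1]$ by $O(\log(1/h))$ intervals $[\sigma/2,\sigma]$ with $\sigma\le1$, and fix one of them. Each solution of (B.1) with $sh$ in this interval gives a point
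$$
(x,y)=(sh/\sigma,\ uh-\log\sigma),\qquad u\in\mathbb Z,
$$
with $x\in[1/2,1]$ and $|y-f_\sigma(x)|\le h^A$.

Take ten such points whose abscissas lie in an interval of length $\delta$. Form the determinant of the ten monomials of degree at most three at these points. Translating $y$ leaves it unchanged, so it is an integer multiple of $(h/\sigma)^{10}h^{10}\ge h^{20}$.

Replacing each $y$ by $f_\sigma(x)$ changes the determinant by $O(h^A)$. The new determinant is a Vandermonde product with $45$ factors, times a bounded determinant of divided differences. The original determinant is therefore $O(\delta^{45}+h^A)$. It must vanish if $\delta=c_1h^{4/9}$ and both $c_1$ and $h$ are small. Hence all the points above an interval of length $\delta$ lie on a single curve $F=0$, with $F$ normalized as in Step 1.

**Step 3: points on one curve.** At these points, $|g(x)|\le Ch^A$. For small $h$, (B.2) provides some $j<Z$ with $|g^{(j)}|\ge c_0/2$ on the whole interval. The abscissas are $h$-separated. If there were $j+1$ of them, their divided difference would give $c_0/(2\,j!)\le Ch^{A-j}$, which is false for small $h$. Each interval thus carries fewer than $Z$ points. There are $O(h^{-4/9})$ intervals for each $\sigma$, and the lemma follows. ∎

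### B.2 The descent step

Choose $h_0$ so that, for $h\le h_0$, the count in Lemma B.1 is at most $\sqrt N/8$. Put $\Lambda=1+1/h$, so that $N\le\Lambda$ and $K=K_0\Lambda^A$. Let $\mathbb E$ denote the mean over $0\le j<\tau$, and let $I$ be the given run of $N$ indices. Define
$$
G(j)=\Big|1-N^{-1/2}\sum_{a\in I}\frac{z_a}{|z_a|}e^{\mathrm ij\theta_a}\Big|^2\ge0.
$$
The constant term of $G$ is $2$, and the moduli of its coefficients sum to at most $4\Lambda$. Its other terms have frequencies $\omega=\pm\theta_a$ or $\omega=\theta_a-\theta_{a'}$ with $a\ne a'$. Each such frequency satisfies $|\omega|\le1$ and $\tau|\omega|\ge K^2/\Lambda$.

**Step 1: nonresonant terms.** Let $D(u)=\mathbb Ee^{\mathrm iju}$. Summing geometric series gives, for $0<|u|\le2$,
$$
|D(u)|\le\frac{\pi}{\tau|u|},\qquad|D'(u)|\le\min\Big\{\tau,\frac\pi{|u|}\Big\}.
$$
The covariance $\mathbb E[(V-\mathbb EV)G]$ is a linear combination of the quantities
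$$
\Gamma(\theta,\omega)=D(\theta+\omega)-D(\theta)D(\omega),\qquad\theta\in\{\pm\theta_l:l<n\}.
$$
Call $\theta$ *resonant* with $\omega$ if they have opposite signs and $\big|\log|\theta/\omega|\big|\le1/K$. For large $K_0$ we have $2/K<h$, so each $\omega$ has at most one resonant $\theta$. There are three cases.

- If $|\theta|\le|\omega|/2$, the bounds on $D$ and $D'$ give $|\Gamma|\le C\min\{1,\tau|\theta|\}/(\tau|\omega|)$.
- If $|\theta|>|\omega|/2$ and $\theta$ is not resonant, then $|\theta+\omega|\ge|\theta|/(2K)$, so $|\Gamma|\le CK/(\tau|\theta|)$.
- If $\theta$ is resonant, then $\Gamma=D(\theta+\omega)+O(1/(\tau|\omega|))$.

For fixed $\omega$, we sum over the geometric progression. Everything other than the resonant term $D(\theta+\omega)$ contributes at most
$$
\frac{C\Lambda\,\big(K+\log(\tau|\omega|)\big)}{\tau|\omega|}\le\frac{C\Lambda^2}{K}.
$$
After summing over the terms of $G$, the total error is at most $C\Lambda^3/K\le1/8$ for large $K_0$. The bound on $D$ also gives $\mathbb EG\le3$.

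**Step 2: resonant terms.** The frequency $\omega=\pm\theta_a$ is resonant only with $\theta=-\omega$. These terms contribute
$$
-N^{-1/2}\sum_{a\in I}|z_a|\le-\sqrt N/2.
$$
Differences $\omega=\theta_a-\theta_{a'}$ occur only when $h\le h_0$. Such a difference has a resonant partner only if $s=|a-a'|$ satisfies (B.1), because $1/K\le h^A$. Each $s$ accounts for at most $2N$ ordered pairs, and each pair contributes at most $1/(2N)$ in modulus. By the choice of $h_0$, the differences contribute at most $\sqrt N/8$ in total.

Combining the two steps, and using $G\ge0$ and $\mathbb EG\le3$, we obtain
$$
3\min_{0\le j<\tau}\big(V(j)-\mathbb EV\big)\le\mathbb E[(V-\mathbb EV)G]\le-\frac{\sqrt N}2+\frac{\sqrt N}8+\frac18\le-\frac{\sqrt N}4.\qquad∎
$$
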